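\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{\bf Shapley Curves under Unknown Dependence:\\ A Random Field Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that pointwise inference on conditional Shapley values can escape the curse of dimensionality when the covariates are dependent and their law is unknown. Let the regression function have interactions of order $q$ and smoothness $\beta$, and let the log-density of the covariates have interactions of order $r\ge2$ and smoothness $\gamma$. The minimax rate for a Shapley curve is then
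$n^{-\beta/(2\beta+q)}+n^{-\gamma/(2\gamma+r-1)}$.
In particular, an additive model keeps its one-dimensional rate under nonparametric pairwise dependence. If the interaction graph has bounded degree and a coupling condition holds, the risk bound is free of the number of covariates, which may be any power of the sample size. All covariates may enter the regression. After undersmoothing, our estimator is asymptotically normal, and a wild bootstrap gives simultaneous confidence intervals for all variables. For estimation, not knowing the graph costs a logarithmic factor. The proofs write the Shapley curve as the derivative of a function that is analytic on a ball of dimension-free radius.
\end{abstract}

\section{Introduction}\label{sec:intro}

Flexible prediction methods are routinely reported together with a measure of variable importance, and the \textit{Shapley value} is a standard choice \citep{shapley53,lundberg17}. For a given individual, it records how the conditional mean of the response changes when one more covariate is revealed, averaged over the covariates revealed before. If the covariates are dependent, these conditional means involve their joint law. Learning this law is the main practical obstacle. It has been approached with Gaussian models \citep{aas21a}, vine copulas \citep{aas21b} and generative networks \citep{frye21}.

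Most statistical theory concerns aggregated importance. \citet{williamson20} and \citet{benard22} treat global measures of predictiveness. \citet{gnasso26} gives inference for global conditional Shapley importance, assuming that the regression function and a copula are estimated faster than $n^{-1/4}$. \citet{whitehouse26} study the marginal version of SHAP. They obtain inference for its averaged powers and an orthogonal loss for learning the curve. \citet{morzywolek25} conduct inference on an image of the curve in a reproducing kernel Hilbert space. These results do not give an interval for the Shapley value of one individual.

Such intervals were obtained by \citet{mkh22}, whose work is our starting point. They define population \textit{Shapley curves} and prove asymptotic normality for a component-based and an integration-based estimator. With $d$ covariates, both converge at the rate $n^{-2/(4+d)}$. The theory for the second estimator takes the covariate density as known. The authors also note that the one-dimensional rate is attainable if the regression function is additive and the covariates are independent. In that case, however, the Shapley curve is just the additive component. This leaves open whether accurate inference is possible for many dependent covariates, the situation for which conditional Shapley values were designed.

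We answer this question for the interaction models of \citet{stone94}. The regression function is a sum of terms in at most $q$ variables, and the log-density is a sum of terms in at most $r$ variables. All terms are unknown smooth functions. When they are equally smooth, we find that the effective dimension of a Shapley curve is exactly
\[
\max(q,\,r-1).
\]
For two derivatives, this has the following consequences. Additivity alone is of little help, since with an unrestricted density the best rate is $n^{-2/(3+d)}$. Additivity together with pairwise dependence gives $n^{-2/5}$, the same rate as under independence. This holds although the density can only be estimated at the rate $n^{-1/3}$, and although the Shapley curve depends in general on all $d$ coordinates.

The result persists in high dimension. Suppose that each variable interacts with boundedly many others, and that changing one conditioning value affects boundedly many coordinates on average. Then $d$ may be any power of $n$, and the risk bound does not even contain a factor $\log d$. The number of relevant variables is not restricted, so the regression function itself may be impossible to estimate consistently. Nevertheless, we obtain asymptotically exact confidence intervals for all $d$ Shapley values of an individual at once.

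We make two contributions. The first is a representation of the Shapley curve as the derivative of an averaged conditional log-density. We prove that this function has a bounded analytic extension to a ball whose radius is free of $d$. Cauchy's inequality then controls the joint sensitivity of all $2^d$ components to estimation error. The second contribution is the statistical theory built on this representation: a debiased estimator, matching lower bounds, simultaneous inference, and adaptation to an unknown graph. None of it requires a minimal degree of smoothness.

Several ideas are borrowed. The estimator is a one-step correction with sample splitting \citep{bickel93,dml18}. Its inverse density weights come from marginal integration \citep{linton95,kim99}, and \citet{gregory21} use debiasing for the components of sparse additive models. The link between mixing and analyticity on lattices is due to \citet{dobrushin87}. Our coupling condition is the coupling independence of \citet{chenzhang23}, and the choice of a sphere with few disagreements follows \citet{chen25}. The search over neighborhoods is modeled on \citet{bresler13}. Markov structure was used by \citet{chen19} to speed up the computation of Shapley values.

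Section \ref{sec:population} presents the model, the derivative representation and examples. Section \ref{sec:estimation} contains the estimator and the main theorems, and Section \ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{A Random Field Perspective on Shapley Curves}\label{sec:population}

\subsection{Model Setup and Notation}

We observe $2n$ independent copies of $(X,Y)$, where $X$ has a density $f$ on $[0,1]^d$ and
\[
Y=m(X)+\varepsilon,\qquad \E(\varepsilon\mid X)=0 .
\]
Let $N=\{1,\dots,d\}$. For $s\subseteq N$ we write $x_s$ and $x_{-s}$ for the coordinates inside and outside $s$, and $f_s$ for the density of $X_s$. Conditional expectations $\E(\,\cdot\mid x_s)$ are defined at every point by ratios of densities. The norm $\|\cdot\|_\infty$ is a supremum over all points, while $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. A function of $x_D$ is \textit{centered} if its integral over each single coordinate in $D$ vanishes. The centering operator is $H_D=\prod_{k\in D}(I-M_k)$, where $M_k$ integrates over $x_k$.

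Fix integers $q\ge1$, $r\ge2$ and real numbers $\beta,\gamma>0$. The model is
\begin{equation}\label{eq:model}
m(x)=\mu+\sum_{A\in\cA}g_A(x_A),\qquad
f(x)\propto\exp\Big\{\sum_{B\in\cB}\psi_B(x_B)\Big\},
\end{equation}
where all terms are centered for identification. Thus $X$ is a nonparametric Markov random field. We put $g_D=0$ for $D\notin\cA$ and $\psi_D=0$ for $D\notin\cB$. Two variables are \textit{neighbors} if some member of $\cD=\cA\cup\cB$ contains both. The set $D^+$ consists of $D$ and the neighbors of its elements.

\begin{assumption}\label{as:graph}
The families $\cA$ and $\cB$ consist of nonempty sets of size at most $q$ and $r$, respectively, and are closed under taking nonempty subsets. Every variable has at most $\Delta$ neighbors.
\end{assumption}

\begin{assumption}\label{as:smooth}
(i) Each $g_A$ has $\beta$-H\"older norm at most $L$, and each $\psi_B$ has $\gamma$-H\"older norm at most $L$.
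(ii) $\sum_{A}\|g_A\|_\infty^2\le L^2$.
(iii) $\E(e^{|\varepsilon|/L}\mid X)\le2$.
\end{assumption}

\begin{assumption}\label{as:coupling}
There is $\kappa\ge1$ with the following property. Whenever $x_s$ and $x_s'$ differ in one coordinate, the laws of $X_{-s}$ given $X_s=x_s$ and given $X_s=x'_s$ have a coupling in which the expected number of unequal coordinates is at most $\kappa$.
\end{assumption}

H\"older norms include the supremum of the function and of its lower derivatives. Condition (ii) bounds the signal variance, and it allows $d$ additive effects of size $d^{-1/2}$. Let $\cP(\cA,\cB)$ be the class of distributions that satisfy these assumptions.

Throughout, $d\le n^\nu$ for an arbitrary fixed $\nu$. The constants $c,C$ and those in $\cO(\cdot)$ depend only on $(q,r,\beta,\gamma,\Delta,L,\kappa,\nu)$, and $n$ is large enough in terms of these parameters. Estimators may use the parameters. \emph{No constant depends on $d$ in any other way.}

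\subsection{Population Shapley Curves as Derivatives}

With the components $m_s(x_s)=\E(Y\mid x_s)$, the Shapley curve of variable $j$ is
\begin{equation}\label{eq:shapley}
\phi_j(x)=\sum_{s\subseteq N\setminus j}\pi_s\{m_{s\cup j}(x_{s\cup j})-m_s(x_s)\}
=\sum_{s\subseteq N}\omega_{j,s}\,m_s(x_s),
\qquad \pi_s=\frac1d\binom{d-1}{|s|}^{-1}.
\end{equation}
Here $\omega_{j,s}=\pi_{s\setminus j}$ if $j\in s$, and $\omega_{j,s}=-\pi_s$ otherwise. The weight $\pi_s$ is the probability that $s$ is the set of predecessors of $j$ in a uniformly random order.

A \textit{local array} is a family $u=(u_D)_{D\in\cD}$ in which $u_D$ is a bounded Borel function of $x_{D^+}$. We write
\[
u(x)=\sum_{D\in\cD}u_D(x_{D^+}),\qquad \|u\|=\max_{D\in\cD}\|u_D\|_\infty .
\]
Both $g=(g_D)$ and $\psi=(\psi_D)$ are local arrays. For a local array $\delta$, a point $x$ and $k\notin s$, define
\[
Z_s^\delta(x)=\E\big(e^{\delta(X)}\mid x_s\big),\qquad
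\Lambda_{k,s}(\delta)=\log\frac{Z^\delta_{s\cup k}(x)}{Z^\delta_s(x)} .
\]
If $\delta$ is real, $\Lambda_{k,s}(\delta)$ is the change in the conditional log-density of $x_k$ given $x_s$ when $f$ is replaced by $f^\delta\propto fe^\delta$. The first two directional derivatives of $\log Z_s^\delta(x)$ are the conditional mean and covariance under $f^\delta$. Therefore
\begin{equation}\label{eq:derivative}
\phi_j(x)=\Lambda'(0)[g],\qquad\text{where}\quad \Lambda=\sum_{s\subseteq N\setminus j}\pi_s\Lambda_{j,s},
\end{equation}
and the bracket holds the direction of differentiation. The higher derivatives of $\Lambda$ describe how the curve reacts to an error in the covariate law.

\begin{proposition}\label{prop:analytic}
Under Assumptions \ref{as:graph}--\ref{as:coupling} there is $\eta>0$, depending only on $\Delta$ and $\kappa$, such that every complex local array with $\|\delta\|\le\eta$ satisfies
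\[
Z_s^\delta(x)\ne0\quad\text{and}\quad\big|Z^\delta_{s\cup k}(x)/Z^\delta_s(x)-1\big|\le\tfrac12
\qquad\text{for all } s,\ k,\ x.
\]
Moreover, for $\|\delta\|\le\eta/2$, $p\in\{1,2,3\}$ and local arrays $u_1,\dots,u_p$,
\begin{equation}\label{eq:cauchy}
\big|\Lambda_{k,s}^{(p)}(\delta)[u_1,\dots,u_p]\big|\le(6/\eta)^p\,\|u_1\|\cdots\|u_p\| .
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:analytic}. The norm in \eqref{eq:cauchy} is a maximum over the terms, so all of them may be perturbed at once. This is what we need in high dimension, where an estimated density can be accurate term by term and yet be almost singular with respect to $f$. The proposition also gives $|\phi_j(x)|\le6L/\eta$. In statements about risk, estimators are clipped at this bound.

\subsection{Examples}

\subsubsection*{Example 1: Fixed Dimension}
For fixed $d$, let $\cA$ and $\cB$ contain all nonempty sets of size at most $q$ and $r$. Assumptions \ref{as:graph} and \ref{as:coupling} hold with $\Delta=\kappa=d$. No graph has to be known, and the dependence need not be weak. The case $q=r=d$ is the fully nonparametric model on the cube.

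\subsubsection*{Example 2: Ordered Covariates}
Suppose that each $B\in\cB$ lies in a window of $w$ consecutive indices, as for lags of a Markov process. Then Assumption \ref{as:coupling} holds for every $L$, with $\kappa$ depending only on $w$ and $L$. To see this, reveal both copies outwards from the changed coordinate, $w$ indices on each side at a time. The conditional density of the newly revealed coordinates is bounded below, so the copies can be made to agree on them with probability at least $c$. After such an agreement, the Markov property lets them agree on all remaining coordinates.

\subsubsection*{Example 3: Weak Dependence on an Arbitrary Graph}
Let $c_{lk}$ be the largest change, in total variation, of the law of $X_l$ given $X_{-l}$ that results from changing $x_k$. Suppose that $\sum_lc_{lk}\le c_*<1$ for all $k$, a condition of Dobrushin type. Run stationary random-scan Gibbs samplers for the two conditional laws, and couple each update optimally. If $e$ is the expected number of disagreements, one update raises it by at most $\{c_*(e+1)-e\}/(d-|s|)$. Hence $\kappa=1/(1-c_*)$ is valid.

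\section{Estimators and Asymptotics}\label{sec:estimation}

The first half of the sample is used for a pilot estimate of $(m,f)$. The second half, denoted by $(X_i,Y_i)_{i=1}^n$, corrects the Shapley curve of the pilot. The families $\cA,\cB$ are known in Sections \ref{sec:debiased} and \ref{sec:inference}, and they may contain sets whose terms vanish. They are unknown in Section \ref{sec:unknown}. We put
\[
\theta=\min\Big\{\frac\beta q,\frac{\gamma}{r-1}\Big\},\qquad
\rho_n=n^{-\frac{\theta}{2\theta+1}}=\max\Big\{n^{-\frac{\beta}{2\beta+q}},\,n^{-\frac{\gamma}{2\gamma+r-1}}\Big\}.
\]

\subsection{Debiased Integration-Based Approach}\label{sec:debiased}

A \textit{pilot} is a pair $(\bar m,\bar f)$ of the form \eqref{eq:model}, with centered terms $\bar g_D,\bar\psi_D$ in the H\"older balls of Assumption \ref{as:smooth}(i). A bar marks quantities computed from the pilot. Its errors are
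\[
\tau_m=\max_D\|\bar g_D-g_D\|_\infty+\Big|\int(\bar m-m)f\Big|,\qquad
\tau_f=\max_D\|\bar\psi_D-\psi_D\|_\infty .
\]
The pilot is \textit{admissible} if $\tau_m\le3L$, $\tau_f\le\eta/2$, and $\|\bar g_D\|_\infty\le\|g_D\|_\infty$ and $\|\bar\psi_D\|_\infty\le\|\psi_D\|_\infty$ for all $D$. In particular, an admissible pilot has no terms outside $\cA$ and $\cB$.

Fix $j$ and $x$. The first-order error of the plug-in value $\bar\phi_j(x)$ is described by
\[
\ell_1(u)=\sum_s\omega_{j,s}\,\bar\E(u\mid x_s),\qquad
\ell_2(u)=\sum_s\omega_{j,s}\,\overline{\Cov}(\bar m,u\mid x_s).
\]
If $u$ depends only on the coordinates in $D$, grouping the subsets by $T=s\cap D$ gives
\begin{equation}\label{eq:strata}
\ell_p(u)=\sum_{T\subseteq D}\int u(x_T,z)\,w^{(p)}_{D,T}(z)\,dz,\qquad p=1,2,
\end{equation}
where $z$ ranges over $[0,1]^{D\setminus T}$ and
\[
w^{(1)}_{D,T}(z)=\sum_{s:\,s\cap D=T}\omega_{j,s}\bar f(z\mid x_s),\qquad
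w^{(2)}_{D,T}(z)=\sum_{s:\,s\cap D=T}\omega_{j,s}\bar f(z\mid x_s)\{\bar m_{s\cup D}(x_s,z)-\bar m_s(x_s)\}.
\]
Here $\bar f(z\mid x_s)$ is the conditional density of $X_{D\setminus T}$, read as $1$ if $T=D$. Let
$W_D=\sum_{T\subseteq D}\big(\|w^{(1)}_{D,T}\|_\infty+\|w^{(2)}_{D,T}\|_\infty\big)$.

\begin{proposition}\label{prop:expansion}
Under Assumptions \ref{as:graph}--\ref{as:coupling}, every admissible pilot satisfies, for all $j$ and $x$,
\[
\phi_j(x)=\bar\phi_j(x)+\ell_1(g-\bar g)+\ell_2(\psi-\bar\psi)+\cO(\tau_f^2+\tau_f\tau_m)
\qquad\text{and}\qquad \sum_{D\in\cD}W_D\le C .
\]
\end{proposition}

The bound on the weights removes $d$ from the rate. The exponent $r-1$ comes from the identity $w^{(2)}_{D,D}=0$. It says that a term of the log-density cancels from a conditional law when all of its variables are conditioned on. Such a term therefore matters only after at least one of its variables has been integrated out.

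\begin{proposition}\label{prop:pilot}
Under Assumptions \ref{as:graph}--\ref{as:coupling} there is a pilot, computed from $n$ observations without knowledge of $\cA$ and $\cB$, that with probability at least $1-Cn^{-2}$ is admissible and satisfies
\[
\tau_m\le C\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+q}},\qquad
\tau_f\le C\Big(\frac{\log n}{n}\Big)^{\frac{\gamma}{2\gamma+r}} .
\]
\end{proposition}

The pilot is obtained from low-dimensional histograms by finitely many Newton steps; see Appendix \ref{app:pilot}. Since $2\gamma+r>2$, we have $2\gamma/(2\gamma+r)>\gamma/(2\gamma+r-1)$. On the event of Proposition \ref{prop:pilot} it follows that
\begin{equation}\label{eq:remainder}
\tau_f^2+\tau_f\tau_m=o(\rho_n).
\end{equation}

It remains to estimate the two linear terms. For an integer $1/h$, split $[0,1]$ into intervals of length $h$. Let $K_h(x,y)$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $\lceil\max(\beta,\gamma)\rceil$. It satisfies $|K_h|\le C/h$, $\int|K_h(x,y)|\,dy\le C$ and $K_h(x,x)\ge1/h$. For vectors we take the product over the coordinates. Given a tuning parameter $v\ge1$, set $1/h_1=\lceil v^{1/q}\rceil$, $1/h_2=\lceil v^{1/(r-1)}\rceil$ and
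\begin{equation}\label{eq:weights}
a_A(y_A)=\sum_{T\subseteq A}K_{h_1}(x_T,y_T)\,w^{(1)}_{A,T}(y_{A\setminus T}),\qquad
b_B(y_B)=\sum_{T\subsetneq B}K_{h_2}(x_T,y_T)\,w^{(2)}_{B,T}(y_{B\setminus T}).
\end{equation}
For $D\subseteq U$ and a function $a$ of $x_D$, define the score
\[
S_{D,U}(a)=\frac{(H_Da)(X_D)}{\bar f_U(X_U)} .
\]
Our estimator is
\begin{equation}\label{eq:estimator}
\widehat\phi_j(x)=\bar\phi_j(x)+\frac1n\sum_{i=1}^n\chi_{j,x}(X_i,Y_i),\qquad
\chi_{j,x}=\{Y-\bar m(X)\}\sum_{A\in\cA}S_{A,A^+}(a_A)+\sum_{B\in\cB}S_{B,B^+}(b_B).
\end{equation}

\begin{theorem}\label{thm:rate}
With $v=n^{1/(2\theta+1)}$ we have
\[
\sup_{\cP(\cA,\cB)}\ \max_{j\in N}\ \sup_{x\in[0,1]^d}\E\{\widehat\phi_j(x)-\phi_j(x)\}^2\le C\rho_n^2 .
\]
In particular, the mean integrated squared error (MISE) is at most $C\rho_n^2$.

Conversely, let $j$ belong to a set of size $q$ in $\cA$ and to a set of size $r$ in $\cB$. Then every estimator of $\phi_j$ has maximal MISE at least $c\rho_n^2$ over $\cP(\cA,\cB)$. The same lower bound holds for the mean squared error at any $x\in[1/4,3/4]^d$.
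\end{theorem}

The proof is in Appendix \ref{app:rate}. For $q=r=d$ and $\beta=\gamma=2$ we recover the rate of \citet{mkh22}. For $q=1$ and $r=2$ we obtain the MISE $n^{-4/5}$ of their additive case, now with dependent covariates and with $d$ possibly much larger than $n$.

\begin{remark}
The Shapley curves can be estimable when the regression function is not. Take uniform covariates, Gaussian errors, $d\ge n$ and $m(x)=cd^{-1/2}\sum_k\pm\cos(2\pi x_k)$. Samples from two models that differ in one sign have bounded Kullback--Leibler divergence. By Assouad's lemma, the maximal MISE of any estimator of $m$ stays bounded away from zero.
\end{remark}

In many applications $m$ is a given prediction rule, and only the covariate law has to be learned. No smoothness of $m$ is needed in that case. For fixed $d$, the next result covers every bounded rule, including tree ensembles.

\begin{corollary}\label{cor:given}
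Let $m=\mu+\sum_{A\in\cA}g_A$ be known, with arbitrary Borel terms bounded by $L$. Keep the assumptions on $\cA$, $\cB$ and $f$. Then $\phi_j(x)$ can be estimated from the covariates alone with mean squared error at most $Cn^{-2\gamma/(2\gamma+r-1)}$. This rate cannot be improved in general.
\end{corollary}

\subsection{Asymptotic Normality and the Wild Bootstrap}\label{sec:inference}

Let $\cT$ be a nonrandom set of at most $n^\nu$ pairs $(j,x)$. For example, it may contain all variables for one individual, or a fine grid on a slice of a curve. Algorithm \ref{alg:boot} gives simultaneous intervals over $\cT$. The second sum in $\chi_{j,x}$ accounts for the uncertainty about the dependence.

\begin{algorithm}[ht]
\caption{Simultaneous confidence intervals for Shapley curves}\label{alg:boot}
\begin{enumerate}
\item Compute the pilot of Proposition \ref{prop:pilot} on the first half of the sample.
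\item For each $(j,x)\in\cT$, compute $\widehat\phi_j(x)$. Let $\widehat e_{i,j}(x)$ be the values $\chi_{j,x}(X_i,Y_i)$ minus their average, and put $\widehat\sigma_j^2(x)=n^{-1}\sum_i\widehat e_{i,j}(x)^2$.
\item Draw independent standard normal multipliers $V_1,\dots,V_n$ and form
\[
\max_{(j,x)\in\cT}\ \frac{|\sum_iV_i\,\widehat e_{i,j}(x)|}{\sqrt n\,\widehat\sigma_j(x)} .
\]
Let $\widehat z_{1-\alpha}$ be its $(1-\alpha)$-quantile given the data.
\item Report the intervals $CI_j(x)=\big[\widehat\phi_j(x)\pm\widehat z_{1-\alpha}\,\widehat\sigma_j(x)/\sqrt n\big]$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:clt}
In addition to Assumptions \ref{as:graph}--\ref{as:coupling}, let $\Var(\varepsilon\mid X)\ge\sigma_0^2$ for a fixed $\sigma_0>0$, and let every variable belong to a set of size $q$ in $\cA$. Take $v=\lambda_nn^{1/(2\theta+1)}$, where $\lambda_n/\log(2|\cT|)\to\infty$ and $\lambda_n\le(\log n)^2$. Then, uniformly over these models and over $(j,x)\in\cT$,
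\[
\frac{\sqrt n\,\{\widehat\phi_j(x)-\phi_j(x)\}}{\widehat\sigma_j(x)}\stackrel{\mathcal L}{\longrightarrow}N(0,1),
\]
and for each $\alpha\in(0,1)$,
\[
P\big\{\phi_j(x)\in CI_j(x)\text{ for all }(j,x)\in\cT\big\}\longrightarrow1-\alpha .
\]
With probability tending to one, all standard errors $\widehat\sigma_j(x)/\sqrt n$ are of exact order $\sqrt{\lambda_n}\,\rho_n$.
\end{theorem}

The proof is in Appendix \ref{app:clt}. For a single pair $(j,x)$, the undersmoothing factor $\lambda_n$ may diverge arbitrarily slowly. In an additive model, the condition on $\cA$ only says that no variable is excluded in advance. The intervals remain valid when $\phi_j(x)=0$, so they can be used for testing.

\subsection{Unknown Interaction Structure}\label{sec:unknown}

If the graph is unknown and $d$ is large, adding a correction for every candidate set would accumulate too much noise. We therefore shrink each correction towards zero, by a rule that also selects the neighborhood used in its score. Let $\cP$ be the union of the classes $\cP(\cA,\cB)$ over all families that satisfy Assumption \ref{as:graph}.

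\begin{theorem}\label{thm:unknown}
There is an estimator $\widetilde\phi_j$ that does not use $\cA$ or $\cB$ and satisfies
\[
\sup_{\cP}\ \max_{j\in N}\ \sup_{x\in[0,1]^d}\E\{\widetilde\phi_j(x)-\phi_j(x)\}^2\le C\Big(\frac{\log n}{n}\Big)^{\frac{2\theta}{2\theta+1}} .
\]
If $d\ge r$ and $\Delta\ge r-1$, the maximal mean squared error over $\cP$ of any estimator at any $x\in[1/4,3/4]^d$ is at least $c\{(\log d)/n\}^{2\gamma/(2\gamma+r-1)}$.
\end{theorem}

The proof is in Appendix \ref{app:unknown}. The two bounds match when $\theta=\gamma/(r-1)$ and $d$ grows like a power of $n$. For a twice differentiable additive model with pairwise dependence on an unknown graph, the exact rate is thus $\{(\log n)/n\}^{2/5}$.

\begin{remark}
Theorem \ref{thm:unknown} does not require the graph to be recoverable. Suppose, however, that every nonzero $\psi_B$ has $\|\psi_B\|_\infty$ above the bound on $\tau_f$ in Proposition \ref{prop:pilot}. Then, on the event of that proposition, the nonzero terms of $\bar\psi$ and $\psi$ coincide. For additive models, Theorem \ref{thm:clt} then holds with $\cB$ generated by the terms that the pilot selects.
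\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have determined the minimax rate for Shapley curves in interaction models with an unknown covariate law. The dependence enters with one dimension less than its interaction order. Under a coupling condition on a graph of bounded degree, the number of covariates does not enter at all, and simultaneous inference is possible with far more covariates than observations. The results are theoretical. Our constants grow quickly with $\Delta$ and $\kappa$, the smoothness is taken as known, and we have not analyzed the Monte Carlo evaluation of the sums and integrals in \eqref{eq:estimator}. These points would have to be addressed in an implementation.

\clearpage
\appendix
\centerline{\textbf{SUPPLEMENTARY MATERIAL}}
\setcounter{equation}{0}
\renewcommand\theequation{S\arabic{equation}}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:analytic}}\label{app:analytic}

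Call two indices \textit{close} if they lie in a common set $D^+$ with $D\in\cD$. In this proof, distances refer to the graph of close pairs. There is $\Delta'$, depending only on $\Delta$, such that every index lies in $D^+$ for at most $\Delta'$ sets $D\in\cD$ and is close to at most $\Delta'$ other indices. Let $R_0=\lceil4\kappa\rceil$, and let $M=M(\Delta,\kappa)$ bound the size of a ball of radius $R_0$. Put
\[
\zeta_0=\frac1{10M},\qquad \zeta_1=\frac{\zeta_0}{4M},\qquad \eta=\frac{\zeta_1}{2\Delta'} .
\]
Fix $\delta$ with $\|\delta\|\le\eta$ and write $Z_s=Z_s^\delta$. We use the following observation.

\medskip\noindent
$(*)$ \emph{If $s$ contains $k$ and all indices close to $k$, then changing $x_k$ multiplies $Z_s(x)$ by $e^\zeta$ with $|\zeta|\le\zeta_1$.}
\medskip

\noindent
Indeed, the conditional law of $X_{-s}$ does not change. At most $\Delta'$ terms of $\delta$ involve $x_k$, and they are functions of $x_s$, so they factor out of the expectation.

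We prove by downward induction on $|s|$ that $Z_s$ has no zeros, and that changing one coordinate multiplies it by $e^\zeta$ with $|\zeta|\le\zeta_0$. For $s=N$ this follows from $(*)$. Let $s\ne N$ and $l\notin s$. Since $Z_s(x)$ is an average of $Z_{s\cup l}$ over the $l$th coordinate, the induction hypothesis gives
\begin{equation}\label{eq:ratio}
|Z_s(x)/Z_{s\cup l}(x)-1|\le e^{\zeta_0}-1<0.11 .
\end{equation}
In particular, $Z_s(x)\ne0$.

Now let $x,x'$ differ only at $k\in s$. Let $(\xi,\xi')$ be the coupling of Assumption \ref{as:coupling}, extended by $\xi_s=x_s$ and $\xi'_s=x'_s$. The sets $\Sigma_R=\{l\notin s:\operatorname{dist}(l,k)=R\}$ are disjoint. Hence for some $1\le R\le R_0$, the number $Q$ of disagreements in $\Sigma_R$ satisfies $\E Q\le1/4$. Put $V=\Sigma_1\cup\dots\cup\Sigma_R$. If $V$ is empty, $(*)$ applies and we are done.

Otherwise the induction hypothesis holds for $s\cup V$. At most $M$ of the coordinates in $s\cup V$ differ between $x$ and $\xi$, or between $x$ and $\xi'$. We can therefore write
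\[
Z_{s\cup V}(\xi)=Z_{s\cup V}(x)e^{\zeta},\qquad Z_{s\cup V}(\xi')=Z_{s\cup V}(x)e^{\zeta'},\qquad|\zeta|,|\zeta'|\le\tfrac1{10}.
\]
Pass from $\xi$ to $\xi'$ one coordinate at a time. A coordinate in $\Sigma_R$ changes the logarithm of $Z_{s\cup V}$ by at most $\zeta_0$. By $(*)$, any other coordinate of $V\cup\{k\}$ changes it by at most $\zeta_1$. These increments sum to $\zeta'-\zeta$, since all quantities are too small to differ by a nonzero multiple of $2\pi\mathrm i$. Thus
\[
\E|\zeta'-\zeta|\le M\zeta_1+\zeta_0\,\E Q\le\zeta_0/2 .
\]
Since $Z_s(x)=\E Z_{s\cup V}(\xi)$ and $Z_s(x')=\E Z_{s\cup V}(\xi')$, we obtain
\[
\Big|\frac{Z_s(x')}{Z_s(x)}-1\Big|=\frac{|\E(e^{\zeta'}-e^{\zeta})|}{|\E e^\zeta|}
\le\frac{e^{1/10}}{2-e^{1/10}}\cdot\frac{\zeta_0}2\le0.62\,\zeta_0 .
\]
The principal logarithm of the ratio therefore has modulus at most $\zeta_0$. This completes the induction.

The first assertion now follows from \eqref{eq:ratio}. For the second, note that $Z_s^{\delta+t_1u_1+\dots+t_pu_p}(x)$ is entire in $(t_1,\dots,t_p)$. Hence $\Lambda_{k,s}(\delta+\sum_it_iu_i)$ is holomorphic and bounded by $1$ on the polydisc $|t_i|\le\eta/(6\|u_i\|)$. Cauchy's inequality gives \eqref{eq:cauchy}. \qed

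\subsection{Proof of Proposition \ref{prop:expansion}}

Let $\delta=\bar\psi-\psi$, so that $\bar f=f^\delta$. Then $\ell_1(u)=\Lambda'(\delta)[u]$, $\ell_2(u)=\Lambda''(\delta)[\bar g,u]$ and $\bar\phi_j(x)=\ell_1(\bar g)$. The bound \eqref{eq:cauchy} holds for $\Lambda$, because the $\pi_s$ sum to one. In particular,
\begin{equation}\label{eq:ellbound}
|\ell_1(u)|+|\ell_2(u)|\le C\|u\|\qquad\text{for every local array }u.
\end{equation}
A Taylor expansion of $t\mapsto\Lambda'(t\delta)[g]$ around $t=1$, together with \eqref{eq:derivative}, gives
\[
\phi_j(x)=\Lambda'(\delta)[g]-\Lambda''(\delta)[g,\delta]+\cO(\tau_f^2).
\]
Replacing $g$ by $\bar g$ in the second term costs $\cO(\tau_f\tau_m)$. This proves the expansion.

To bound the weights, fix $T\subseteq D\in\cD$, put $V=D\setminus T$, and fix $z\in[0,1]^V$. Define
\[
u_{D,T}(y)=\mathbf I\big[\{k\in D:y_k=x_k\}=T\big]\,\bar f(z\mid y_{-V}),\qquad
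u'_{D,T}(y)=u_{D,T}(y)\{\bar m(z,y_{-V})-\bar m(y)\}.
\]
Only the terms of the pilot that meet $V$ enter these functions. Hence both depend only on $y_{D^+}$ and are bounded by $C$. Given $X_s=x_s$, the indicator equals $\mathbf I(s\cap D=T)$ almost surely. If $s\cap D=T$, Fubini's theorem gives
\[
\bar\E(u_{D,T}\mid x_s)=\bar f(z\mid x_s),\qquad
\bar\E(\bar m\,u_{D,T}+u'_{D,T}\mid x_s)=\bar f(z\mid x_s)\,\bar m_{s\cup D}(x_s,z).
\]
Consequently,
\[
w^{(1)}_{D,T}(z)=\ell_1(u_{D,T}),\qquad w^{(2)}_{D,T}(z)=\ell_2(u_{D,T})+\ell_1(u'_{D,T}).
\]
Now choose an arbitrary point $z$ and an arbitrary sign for each pair $(D,T)$. The local arrays with entries $\sum_T\pm u_{D,T}$ and $\sum_T\pm u'_{D,T}$ have norm at most $C$. Apply \eqref{eq:ellbound} to them and take the supremum over the points and signs. This gives $\sum_DW_D\le C$. \qed

\subsection{Auxiliary Lemmas}

Let $J=\max(q,r)(\Delta+1)$, so that $|D^+|\le J$ whenever $|D|\le\max(q,r)$. In the next two lemmas, the pilot is admissible and is held fixed.

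\begin{lemma}\label{lem:basic}
Let $|U|\le2J$.
\begin{enumerate}
\item[(i)] The densities $f_U$ and $\bar f_U$ take values in $[1/C,C]$, and $f_U$ has $\min(\gamma,1)$-H\"older norm at most $C$. Moreover, $\|\log(f_U/\bar f_U)\|_\infty\le C\tau_f$.
\item[(ii)] Every local array $u$ satisfies $|\E(u\mid x_U)-\E u|\le C\|u\|$.
\item[(iii)] $\E(|Y-\bar m(X)|^p\mid x_U)\le p!\,C^p$ for all integers $p\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $X_U$ is an average of its conditional densities given $X_{-U}$. These involve a bounded number of terms, which gives the first claims in (i). With $\delta=\bar\psi-\psi$, the function $\log(\bar f_U/f_U)$ is a telescoping sum of $|U|$ terms $\Lambda_{k,s}(\delta)$. Each is $\cO(\tau_f)$, by \eqref{eq:cauchy} and $\Lambda_{k,s}(0)=0$. In the same way, the difference in (ii) is a sum of $|U|$ terms $\Lambda'_{k,s}(0)[u]$.

For (iii), let $u=g-\bar g$, so that $\sum_A\|u_A\|_\infty^2\le4L^2$. For any real local array $\delta$, the conditional mean of $u_A$ under $f^\delta$ is
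\[
\E\big\{u_A(X_A)\,Z^\delta_{U\cup A}(X)/Z^\delta_U(X)\mid x_U\big\}.
\]
By Proposition \ref{prop:analytic}, this expression extends holomorphically to $\|\delta\|\le\eta$ and is bounded by $(3/2)^q\|u_A\|_\infty$. For real $\|\delta\|\le\eta/2$, Cauchy's inequality thus gives $|\Cov^\delta(u_A,u'\mid x_U)|\le C\|u_A\|_\infty\|u'\|$ for every local array $u'$. Take $u'_{A'}=\pm u_{A'}/\|u_{A'}\|_\infty$, omitting zero terms. We find that the symmetric matrix with entries
\[
|\Cov^\delta(u_A,u_{A'}\mid x_U)|\big/\big(\|u_A\|_\infty\|u_{A'}\|_\infty\big)
\]
has bounded row sums, and hence bounded spectral norm. Therefore $\Var^\delta(u\mid x_U)\le C$.

For $\delta=tu$, this variance is the second derivative of the conditional cumulant generating function of $u(X)$. Hence $\E[e^{t\{u-\E(u\mid x_U)\}}\mid x_U]\le e^{Ct^2}$ for $|t|\le\eta/(4L)$. Finally,
\[
Y-\bar m(X)=\varepsilon+\{u(X)-\E(u\mid X_U)\}+\E(m-\bar m\mid X_U),
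\]
and the last term is $\cO(\tau_m)$ by (ii).
\end{proof}

\begin{lemma}\label{lem:score}
Let $1\le|D|\le\max(q,r)$, $D^+\subseteq U$ and $|U|\le2J$. Put $S=S_{D,U}(a)$ for a bounded function $a$.
\begin{enumerate}
\item[(i)] $\big|\E S-\int a(\psi_D-\bar\psi_D)\big|\le C\tau_f^2\|a\|_1$.
\item[(ii)] If $u$ is a constant plus a sum of bounded centered terms $u_A(x_A)$, $A\in\cA$, then
\[
\Big|\E\{u(X)S\}-\int a\,u_D\Big|\le C\tau_f\big(\max_A\|u_A\|_\infty+|\E u|\big)\|a\|_1,
\]
where $u_D=0$ for $D\notin\cA$. In particular, $\E[\{Y-\bar m(X)\}S]=\int a(g_D-\bar g_D)+\cO(\tau_f\tau_m\|a\|_1)$.
\item[(iii)] For integers $p\ge1$, the $p$th absolute moments of $S$ and $\{Y-\bar m(X)\}S$ are at most $p!\,C^p\|a\|_1\|a\|_\infty^{p-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under Lebesgue measure on $[0,1]^U$, the function $H_Da$ is orthogonal to all functions of $x_{U\setminus D}$. It is also orthogonal to centered functions of $x_{D'}$ for $D'\ne D$. Every member of $\cD$ that meets $D$ lies in $U$. Therefore
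\begin{equation}\label{eq:markov}
\log f_U(x_U)=\sum_{B:\,B\cap D\ne\emptyset}\psi_B(x_B)+\text{a function of }x_{U\setminus D},
\end{equation}
and likewise for $\bar f_U$. Put $\lambda=\log(f_U/\bar f_U)$. Then $\int(H_Da)\lambda=\int a(\psi_D-\bar\psi_D)$, whereas $\E S=\int(H_Da)e^\lambda$. Part (i) follows from $e^\lambda=1+\lambda+\cO(\tau_f^2)$.

The conditional law of $X_{-U}$ given $x_U$ does not depend on $x_D$. Hence $e(x_U)=\E(u\mid x_U)$ equals $\sum_{A:\,A\cap D\ne\emptyset}u_A$ plus a function of $x_{U\setminus D}$, and so $\int(H_Da)e=\int au_D$. On the other hand, $\E\{u(X)S\}=\int(H_Da)\,e\,f_U/\bar f_U$. Part (ii) follows from Lemma \ref{lem:basic}(i) and (ii).

Part (iii) follows from Lemma \ref{lem:basic}(i) and (iii), because $H_D$ has norm at most $2^{|D|}$ for both $\|\cdot\|_1$ and $\|\cdot\|_\infty$.
\end{proof}

We use part (iii) through Bernstein's inequality. Suppose that $\|a\|_1\le CW$ and $\|a\|_\infty\le CWv$, with $v\le Cn/\log n$. Then an average of either variable in (iii) over at least $cn$ new observations differs from its mean by at most
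\begin{equation}\label{eq:bernstein}
CW\sqrt{v(\log n)/n}.
\end{equation}
With a suitable $C$, this holds simultaneously for any fixed polynomial number of averages, with probability at least $1-n^{-2}$.

The next lemma deals with the unknown set $D^+$. Let $\Theta$ be either the real line, or a H\"older ball of centered functions equipped with the supremum norm. Suppose that an estimate $\widehat t_U$ of some $t\in\Theta$ is available for each $U\supseteq D$ with $|U|\le2J$. Given a tolerance $\lambda$, call $t'\in\Theta$ \textit{feasible} if there is $U_0\supseteq D$ with $|U_0|\le J$ such that
\[
\|\widehat t_U-t'\|\le\lambda\qquad\text{for all }U\supseteq U_0\text{ with }|U|\le2J .
\]
The \textit{selected value} $\widehat t$ is a feasible element of smallest norm, or zero if none exists. The feasible set is compact, so such an element can be chosen measurably.

\begin{lemma}\label{lem:select}
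Let $|D^+|\le J$. If $\|\widehat t_U-t\|\le\lambda$ for all $U\supseteq D^+$ with $|U|\le2J$, then $\|\widehat t\,\|\le\|t\|$ and $\|\widehat t-t\|\le2\lambda$.
\end{lemma}

\begin{proof}
The element $t$ is feasible with $U_0=D^+$, which gives the first claim. If $\widehat t$ is feasible with the set $U_0$, then both $t$ and $\widehat t$ are within $\lambda$ of $\widehat t_{U_0\cup D^+}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:pilot}}\label{app:pilot}

Write $e_m=\{(\log n)/n\}^{\beta/(2\beta+q)}$ and $e_f=\{(\log n)/n\}^{\gamma/(2\gamma+r)}$. Split the observations into a bounded number of folds of comparable size. Each step below uses a new fold and is analyzed conditionally on the earlier ones. It is carried out for all nonempty sets $B$ of size at most $r$, or $A$ of size at most $q$, and for all their supersets $U$ of size at most $2J$. Since $d\le n^\nu$, there are polynomially many such sets. Each step ends with the selection of Lemma \ref{lem:select}, where $\Theta$ is the relevant H\"older ball and the tolerance is the stated error bound. The lemma guarantees that no selected term is larger in norm than the true term.

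\medskip\noindent\textit{Step 1: Initial density.}
Let $\widehat f_U$ be a histogram with mesh of order $n^{-1/(4J)}$. Its cells have volume at least $cn^{-1/2}$. By Lemma \ref{lem:basic}(i) and Bernstein's inequality, all these histograms have uniform error at most $Cn^{-c_0}$ with probability at least $1-n^{-2}$, where $c_0=\min(\gamma,1)/(4J)$. For $U\supseteq B^+$, equation \eqref{eq:markov} gives $\psi_B=H_B\int\log f_U\,dx_{U\setminus B}$. Replace $f_U$ by $\max(\widehat f_U,1/n)$ in this formula and select. The result satisfies $\tau_f\le Cn^{-c_0}$.

\medskip\noindent\textit{Step 2: Newton steps for the density.}
Take $h$ of order $e_f^{1/\gamma}$. Given the current pilot, define
\[
\widehat t_U(z)=\int K_h(z,y)\bar\psi_B(y)\,dy+\text{the fold average of }S_{B,U}\{K_h(z,\cdot)\}.
\]
Let $U\supseteq B^+$. By Lemma \ref{lem:score}(i), the mean of $\widehat t_U(z)$ is
\[
\int K_h(z,y)\psi_B(y)\,dy+\cO(\tau_f^2)=\psi_B(z)+\cO(h^\gamma+\tau_f^2).
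\]
The deviation from the mean is a piecewise polynomial of bounded degree in $z$. Its supremum is therefore at most $C$ times its maximum over a grid of $\cO(h^{-r})$ points. By \eqref{eq:bernstein} with $v=h^{-r}$, this maximum is $\cO(e_f)$. After selection, a bound $\tau$ on $\tau_f$ is thus replaced by $C(\tau^2+e_f)$. After $k$ such steps we have $\tau_f\le C_k(n^{-2^kc_0}+e_f)$, so boundedly many steps give $\tau_f\le Ce_f$.

\medskip\noindent\textit{Step 3: Regression function.}
Keep $\bar f$ fixed and start from $\bar g=0$. Whenever $\bar g$ has been chosen, let $\bar\mu$ be the average of $Y-\bar g(X)$ on a new fold. The proof of Lemma \ref{lem:basic}(iii), with $U=\emptyset$, shows that this variable minus its mean has a bounded exponential moment. Hence $|\int(\bar m-m)f|\le C\sqrt{(\log n)/n}\le Ce_m$. With $h$ of order $e_m^{1/\beta}$, update the terms by
\[
\widehat t_U(z)=\int K_h(z,y)\bar g_A(y)\,dy+\text{the fold average of }\{Y-\bar m(X)\}S_{A,U}\{K_h(z,\cdot)\}
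\]
and select. The argument of Step 2, with Lemma \ref{lem:score}(ii), replaces a bound $\tau$ on $\tau_m$ by $C(e_f\tau+e_m)$. Since $e_f$ decays polynomially, boundedly many steps give $\tau_m\le Ce_m$.

Each step fails with probability $\cO(n^{-2})$, and the number of steps is bounded. \qed

\subsection{Proof of Theorem \ref{thm:rate} and Corollary \ref{cor:given}}\label{app:rate}

\textit{Upper bound.}
Condition on a pilot in the event of Proposition \ref{prop:pilot}. The sums in \eqref{eq:weights} involve $|T|\le q$ and $|T|\le r-1$, respectively. Hence
\begin{equation}\label{eq:norms}
\|a_A\|_1\le CW_A,\quad\|a_A\|_\infty\le CvW_A,\qquad\|b_B\|_1\le CW_B,\quad\|b_B\|_\infty\le CvW_B .
\end{equation}
The kernel is local and reproduces polynomials. Smoothing any of the coordinates therefore changes $g_A-\bar g_A$ by $\cO(h_1^\beta)$ and $\psi_B-\bar\psi_B$ by $\cO(h_2^\gamma)$, uniformly. Both bounds are $\cO(v^{-\theta})$. By \eqref{eq:strata}, Proposition \ref{prop:expansion} and \eqref{eq:remainder},
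\begin{equation}\label{eq:target}
\phi_j(x)=\bar\phi_j(x)+\sum_{A\in\cA}\int a_A(g_A-\bar g_A)+\sum_{B\in\cB}\int b_B(\psi_B-\bar\psi_B)+\cO(v^{-\theta})+o(\rho_n).
\end{equation}
Apply Lemma \ref{lem:score} to each summand of $\chi_{j,x}$, and use \eqref{eq:norms} and $\sum_DW_D\le C$. Parts (i) and (ii) bound the bias. Part (iii) and Minkowski's inequality bound the moments. We obtain
\begin{equation}\label{eq:biasvar}
\big|\bar\phi_j(x)+\E\chi_{j,x}-\phi_j(x)\big|\le Cv^{-\theta}+o(\rho_n),\qquad
\E|\chi_{j,x}|^p\le p!\,C^pv^{p-1}.
\end{equation}
For $v=n^{1/(2\theta+1)}$, the conditional mean squared error is at most $C(v^{-2\theta}+\rho_n^2+v/n)\le C\rho_n^2$. Clipping does not increase it. After clipping, the exceptional event of Proposition \ref{prop:pilot} contributes $\cO(n^{-2})$.

For Corollary \ref{cor:given}, take $\bar m=m$, omit the first sum in $\chi_{j,x}$, and replace $\theta$ by $\gamma/(r-1)$. The proof of Proposition \ref{prop:expansion} uses only the boundedness of $g$ and $\bar g$. Steps 1 and 2 of the pilot and the scores $S_{B,B^+}$ do not use $Y$. The same argument therefore applies.

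\medskip\noindent\textit{Lower bound.}
Let $\varepsilon\sim N(0,L^2/4)$ be independent of $X$. Fix a smooth function $\varphi$, compactly supported in $(0,1)$, with $\int\varphi=0$ and $\varphi(1/2)=1$. A \textit{bump} of width $h$ and order $\varsigma$ in the variables $D$ is a function
\[
c_1h^{\varsigma}\prod_{k\in D}\varphi\{(y_k-z_k)/h\},\qquad z\in[0,1-h]^D,
\]
where $c_1$ is a small constant. Let $b$ be a signed sum of bumps on disjoint cubes. It is centered and has $\varsigma$-H\"older norm $\cO(c_1)$. We use two submodels.

(a) Let $j\in A\in\cA$ with $|A|=q$. Take $f=1$ and $m=b$, with $D=A$ and $\varsigma=\beta$. Then $m_s=b\,\mathbf I(A\subseteq s)$. The variable $j$ comes last among $A$ with probability $1/q$, so $\phi_j=b/q$.

(b) Let $j\in B\in\cB$ with $|B|=r$, and take $D=B\setminus j$ and $\varsigma=\gamma$. With $g_0(t)=c_1\cos(2\pi t)$, put
\[
m(y)=g_0(y_j),\qquad f(y)=1+g_0(y_j)\,b(y_D).
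\]
Then $\log f$ is a function of $y_B$ with small H\"older norm, so its centered terms satisfy Assumption \ref{as:smooth}. The variables outside $B$ are uniform and independent of those in $B$. All conditional laws are within $\cO(\|b\|_\infty)$ of the uniform law in total variation. Hence Assumption \ref{as:coupling} holds with $\kappa=1$. We have $m_s=g_0(y_j)$ if $j\in s$, and $m_s=\|g_0\|_2^2\,b\,\mathbf I(D\subseteq s)$ otherwise. Therefore
\begin{equation}\label{eq:submodel}
\phi_j(y)=g_0(y_j)-\frac{\|g_0\|_2^2}{r}\,b(y_D).
\end{equation}

In both submodels, $\phi_j$ is a known function plus a fixed nonzero multiple of $b$. Adding one bump, or changing its sign, gives two laws of the sample with Kullback--Leibler divergence at most $Cnh^{2\varsigma+|D|}$. In (b) this holds because the densities are at least $1/2$ and the law of $Y$ given $X$ does not change. Choose $h$ of order $n^{-1/(2\varsigma+|D|)}$, with $1/h$ an integer, so that the divergence is bounded.

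For the pointwise bound, compare $b=0$ with a single bump whose cube has midpoint $x_D$. The two-point inequality gives a mean squared error of at least $ch^{2\varsigma}$. For the MISE, place $h^{-|D|}$ bumps with arbitrary signs on a grid. Assouad's lemma gives the bound $ch^{-|D|}h^{2\varsigma+|D|}=ch^{2\varsigma}$; see \citet[Theorems 2.2 and 2.12]{tsybakov09} for both tools. The larger of the bounds from (a) and (b) is $c\rho_n^2$. In (b) the function $m$ is fixed, which proves the last claim of Corollary \ref{cor:given}. \qed

\subsection{Proof of Theorem \ref{thm:clt}}\label{app:clt}

We again condition on a pilot in the event of Proposition \ref{prop:pilot}. All bounds below are uniform over such pilots, and constants may also depend on $\sigma_0$.

\medskip\noindent\textit{Variance.}
Let $\sigma^2_j(x)=\Var(\chi_{j,x})$. By \eqref{eq:biasvar}, $\sigma_j^2(x)\le Cv$. For the reverse inequality, put $G=\sum_AS_{A,A^+}(a_A)$. Since $\chi_{j,x}-\varepsilon G$ is a function of $X$, we have $\sigma_j^2(x)\ge\sigma_0^2\,\E G^2$. Choose $A_0\in\cA$ of size $q$ that contains $j$, and let
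\[
u(y)=\prod_{k\in A_0}\{K_{h_1}(x_k,y_k)-1\}.
\]
This function is centered and is reproduced by $K_{h_1}$. It satisfies $\|u\|_\infty\le Cv$, $\E u^2\le Cv$ and $u(x)\ge cv$. Lemma \ref{lem:score}(ii) and \eqref{eq:strata} give
\[
\E(uG)=\int a_{A_0}u+\cO(\tau_fv)=\ell_1(u)+\cO(\tau_fv).
\]
In \eqref{eq:strata}, the term $T=A_0$ equals $u(x)\sum_{s\supseteq A_0}\omega_{j,s}=u(x)/q$. The other terms are $\cO(h_1^{1-q})=o(v)$. Hence $\E(uG)\ge cv$, and the Cauchy--Schwarz inequality gives $\E G^2\ge cv$. Thus $\sigma_j^2(x)$ is of exact order $v$, and $v/n=\lambda_n\rho_n^2$.

\medskip\noindent\textit{Linearization.}
Let $\xi_i\in\mathbb R^{\cT}$ have the coordinates $\{\chi_{j,x}(X_i,Y_i)-\E\chi_{j,x}\}/\sigma_j(x)$. By \eqref{eq:biasvar},
\begin{equation}\label{eq:linear}
\frac{\sqrt n\{\widehat\phi_j(x)-\phi_j(x)\}}{\sigma_j(x)}=\frac1{\sqrt n}\sum_{i=1}^n\xi_{i,(j,x)}+\cO(\lambda_n^{-1/2}),
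\end{equation}
and each coordinate satisfies $\E|\xi_{i,(j,x)}|^p\le p!\,C^pv^{p/2-1}$ for $p\ge2$. By Bernstein's inequality, the normalized sums in \eqref{eq:linear} are $\cO_p(\sqrt{\log n})$, uniformly over $\cT$. For each fixed $p\ge2$, Rosenthal's inequality gives
\[
\E\Big|\frac1n\sum_i\xi_{i,(j,x)}^2-1\Big|^p\le C_p(v/n)^{p/2}.
\]
The ratio $v/n$ decays polynomially and $|\cT|\le n^\nu$. Markov's inequality with a large $p$ therefore shows that, with probability tending to one,
\begin{equation}\label{eq:student}
\max_{(j,x)\in\cT}|\widehat\sigma_j(x)/\sigma_j(x)-1|\le n^{-c}.
\end{equation}

\medskip\noindent\textit{Gaussian approximation.}
We use Proposition 2.1, Corollary 4.2 and Lemma A.1 of \citet{cck17}, in the following form. Let $\xi_1,\dots,\xi_n$ be independent and identically distributed centered vectors in $\mathbb R^{\cT}$. Suppose that each coordinate $\xi$ has variance one and satisfies $\E|\xi|^3\le B_n$, $\E\xi^4\le B_n^2$ and $\E e^{|\xi|/B_n}\le2$. Let $\Gamma$ be a centered Gaussian vector with the same covariance. Then the laws of $n^{-1/2}\sum_i\xi_i$ and $\Gamma$ differ on rectangles by at most
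\[
C\{B_n^2\log^7(n|\cT|)/n\}^{1/6}.
\]
With probability at least $1-1/n$, the same bound holds for the conditional law of $n^{-1/2}\sum_iV_i(\xi_i-n^{-1}\sum_l\xi_l)$. Moreover, $\|\Gamma\|_\infty$ falls in any interval of length $t$ with probability at most $Ct\sqrt{\log(2|\cT|)}$.

Our moment bounds allow $B_n=C\sqrt v$, so the approximation error tends to zero. Together with \eqref{eq:linear} and \eqref{eq:student}, this proves asymptotic normality. The bias in \eqref{eq:linear} and the effect of studentizing are $o_p[\{\log(2|\cT|)\}^{-1/2}]$. Hence the maximal studentized error and its bootstrap version both approach $\|\Gamma\|_\infty$ in Kolmogorov distance, the latter in probability. The law of $\|\Gamma\|_\infty$ is continuous, so the coverage tends to $1-\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:unknown}}\label{app:unknown}

\textit{Upper bound.}
Take $v=(n/\log n)^{1/(2\theta+1)}$ and put $\widetilde\rho_n=v^{-\theta}=\sqrt{v(\log n)/n}$. The pilot does not use $\cA$ or $\cB$. It determines $a_A$, $b_B$ and $W_D$ for all nonempty sets of the respective sizes, and \eqref{eq:norms} holds for all of them. Condition on the event of Proposition \ref{prop:pilot}, and consider the targets
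\[
t_A=\int a_A(g_A-\bar g_A),\qquad t'_B=\int b_B(\psi_B-\bar\psi_B).
\]
They vanish for $A\notin\cA$ and $B\notin\cB$. For each superset $U$ of size at most $2J$, estimate them by the averages of $\{Y-\bar m(X)\}S_{A,U}(a_A)$ and $S_{B,U}(b_B)$ over the second half of the sample. By Lemma \ref{lem:score}, \eqref{eq:remainder} and \eqref{eq:bernstein}, the following holds with probability at least $1-Cn^{-2}$. For every candidate set $D$ and every $U\supseteq D^+$, the error is at most $CW_D\widetilde\rho_n$.

Apply Lemma \ref{lem:select} with $\Theta=\mathbb R$ and this tolerance. Let $\widetilde\phi_j(x)$ be $\bar\phi_j(x)$ plus the sum of all selected values. A selected value is zero whenever its target is zero. By \eqref{eq:target} and Proposition \ref{prop:expansion},
\[
|\widetilde\phi_j(x)-\phi_j(x)|\le C\widetilde\rho_n\Big(1+\sum_{D\in\cD}W_D\Big)\le C\widetilde\rho_n .
\]
After clipping, the exceptional events contribute $\cO(n^{-2})$ to the risk.

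\medskip\noindent\textit{Lower bound.}
Choose $M=\lfloor(d-1)/(r-1)\rfloor$ disjoint subsets $D_1,\dots,D_M$ of $N\setminus j$, each of size $r-1$. Let $P_l$ be the law of the sample in submodel (b) of Appendix \ref{app:rate}, with $D=D_l$ and a single bump $b$ whose cube has midpoint $x_{D_l}$. Let $P_0$ be the law for $b=0$. All these models belong to $\cP$. By \eqref{eq:submodel}, $\phi_j(x)$ has the same value under $P_1,\dots,P_M$, and this value differs by $ch^\gamma$ from its value under $P_0$.

The functions $g_0(y_j)b(y_{D_l})$ are orthogonal for different $l$. Hence
\[
\chi^2\Big(\frac1M\sum_{l=1}^MP_l,\ P_0\Big)=\frac{(1+\|g_0\|_2^2\|b\|_2^2)^{2n}-1}{M}.
\]
This is at most one if $h^{2\gamma+r-1}=c\log(1+M)/n$. The mixture and $P_0$ are then within $1/2$ in total variation, so the two-point inequality gives a mean squared error of at least $ch^{2\gamma}$. Since $\log(1+M)\ge c\log d$, the proof is complete. \qed

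\end{document}
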